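# A Short Proof of the Sure Screening Property of Quantile-Composited Feature Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantile-composited screening procedure of Chen and Lu ranks continuous predictors of a categorical response by a self-weighted integral of Pearson chi-square statistics. This paper gives a short, self-contained proof of its sure screening property and of the two consistency results behind it. The assumptions are the original ones: independent and identically distributed observations, continuous predictors, $K=O(n^\gamma)$ classes of comparable probability and, for sure screening, a minimum signal of order $n^{-\eta}$. The proof works with the square root of the chi-square statistic, and its only concentration tool is a binomial tail bound. It attains the stated exponent $n^{1-2\eta-2\gamma}$ without trimming extreme quantiles, and it closes a gap in the original treatment of the integrated index. For the chi-square statistics themselves, it gives the exponent $n^{1-2\eta-\gamma}$ simultaneously over all quantile levels.

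**Keywords:** feature screening; sure screening property; Pearson chi-square statistic; sample quantile

**MSC:** 62H20; 62H30

## 1. Introduction

When predictors far outnumber observations, it is common to rank them by a marginal index and discard those with small values. Since the work of Fan and Lv [1], the basic guarantee for such a procedure has been the sure screening property: with high probability, no active predictor is discarded.

Several model-free indices have this guarantee. Li et al. [2] used distance correlation. For a categorical response, Huang et al. [3] applied the Pearson chi-square statistic to discrete predictors, and Cui et al. [4] compared conditional and unconditional distribution functions. Zhu et al. [5] and Tang et al. [6] built indices from quantiles. Chen and Lu [7] proposed quantile-composited screening (QCS). It cuts a predictor at each quantile, computes the chi-square statistic of the resulting $K\times2$ table, and averages these statistics with weights proportional to their own sizes.

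The proof in [7] is the only proof of sure screening for QCS that we know. It bounds the errors of four kinds of estimated probabilities and carries them through several pages of fraction expansions. It then passes to the integrated index by an invalid inequality (see Remark 1).

In this paper, we give a shorter and complete argument, based on two observations. First, the square root of the chi-square statistic is a Euclidean norm. One triangle inequality therefore replaces the fraction expansions, and the small denominator at extreme quantiles cancels. Second, the population chi-square curve is Lipschitz, so its integral is bounded below in terms of its maximum. This controls the denominator of the integrated index.

Some ingredients are borrowed. The binomial inequality is due to Okamoto [8], and we include its short proof. Taking the square root of a Pearson statistic to obtain tail bounds is a familiar device; see [9, Section 4.2]. The comparison of sample and population quantiles through nested sets comes from [7, (A5)]. The last step, from consistency to sure screening, is the standard one of [2,4,7].

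Section 2 recalls the procedure and states the results, and Section 3 concludes. All proofs are in Appendix A.

## 2. The Feature Screening Procedure

Let $Y\in\{1,\dots,K\}$, with $K\ge2$, be the response, and suppose that every class has positive probability. Let $X_1,\dots,X_p$ be predictors with continuous distribution functions. We observe $n$ independent copies $(X_{i1},\dots,X_{ip},Y_i)$. These assumptions hold throughout.

For $\tau\in(0,1)$, let $q_j(\tau)=\inf\{x:P(X_j\le x)\ge\tau\}$ and $Z_j(\tau)=I\{X_j>q_j(\tau)\}$. Put
$$\pi_{yk}=P(Y=k),\qquad \pi_{jb}(\tau)=P(Z_j(\tau)=b),\qquad \pi_{yk,jb}(\tau)=P(Y=k,Z_j(\tau)=b),$$
and define
$$Q_j(\tau)=\sum_{k=1}^K\sum_{b=0}^1\frac{(\pi_{yk,jb}(\tau)-\pi_{yk}\pi_{jb}(\tau))^2}{\pi_{yk}\pi_{jb}(\tau)}.\tag{1}$$
The estimator $\widehat Q_j(\tau)$ replaces $q_j(\tau)$ by the $\lceil n\tau\rceil$-th order statistic of $X_{1j},\dots,X_{nj}$, and probabilities by sample frequencies. We use the convention $0/0=0$.

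For a trimming level $\alpha\in[0,1/2)$, which may depend on $n$, the ranking index and its estimator are
$$Q_j=\frac{\int_\alpha^{1-\alpha}Q_j^2(\tau)\,d\tau}{\int_\alpha^{1-\alpha}Q_j(\tau)\,d\tau},\qquad \widehat Q_j=\frac{\int_\alpha^{1-\alpha}\widehat Q_j^2(\tau)\,d\tau}{\int_\alpha^{1-\alpha}\widehat Q_j(\tau)\,d\tau}.\tag{2}$$
Given constants $c>0$ and $\eta\ge0$, the active and selected sets are
$$\mathcal A=\{j:Q_j>0\},\qquad \widehat{\mathcal A}=\{j:\widehat Q_j\ge cn^{-\eta}\}.$$

### 2.1. Theoretical Properties

We use the condition of [7] on the classes.

**(C1)** There are constants $c_1,c_2,c_3>0$ and $\gamma\ge0$ such that $c_1/K<\pi_{yk}<c_2/K$ for all $k$, and $K\le c_3n^\gamma$.

Write $L=1/\min_k\pi_{yk}$. Then $L\ge K\ge2$, and (C1) gives $L\le(c_3/c_1)n^\gamma$. Below, $C$ denotes a positive constant depending only on $c,c_1,c_3,\eta$ and $\gamma$. The first result treats all quantile levels at once.

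**Theorem 1.** *For every $j$ and every $t>0$,*
$$P\Big(\sup_{0<\tau<1}\Big|\sqrt{\widehat Q_j(\tau)}-\sqrt{Q_j(\tau)}\Big|>13t\sqrt L\Big)\le4nKe^{-nt^2}.\tag{3}$$
*Consequently, under (C1),*
$$P\Big(\sup_{0<\tau<1}|\widehat Q_j(\tau)-Q_j(\tau)|\ge cn^{-\eta}\Big)\le K\exp\{-Cn^{1-2\eta-\gamma}\}.\tag{4}$$

Theorem 1 of [7] concerns a single $\tau$. Its exponent has order $n^{1-2\eta-2\gamma}$, with an additional term that diverges as $\tau$ approaches $0$ or $1$, so (4) contains it. In these comparisons, we read the exponents in [7] up to positive constant factors. We also read the threshold printed as $cn^{\eta}$ in its Theorem 1 as $cn^{-\eta}$, the value substituted in its proof.

The next result gives the consistency of the integrated index.

**Corollary 1.** *For every $j$, every $\alpha\in[0,1/2)$ and every $\varepsilon>0$,*
$$P(|\widehat Q_j-Q_j|\ge\varepsilon)\le4nK\exp\{-n\varepsilon^2/(400L)^2\}.\tag{5}$$
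*Consequently, under (C1), for every nonempty deterministic set $S\subseteq\{1,\dots,p\}$,*
$$P\Big(\max_{j\in S}|\widehat Q_j-Q_j|\ge cn^{-\eta}\Big)\le|S|\,K\exp\{-Cn^{1-2\eta-2\gamma}\}.\tag{6}$$

Taking $S=\{1,\dots,p\}$ gives Corollary 1 of [7], with no restriction on how close the quantile levels are to $0$ or $1$. Taking $S=\mathcal A$ leads to the main theorem, Theorem 2 of [7].

**Theorem 2** (Sure screening property)**.** *Suppose that (C1) holds and that $\min_{j\in\mathcal A}Q_j\ge2cn^{-\eta}$. Then, with $s_n=|\mathcal A|$,*
$$P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-s_nK\exp\{-Cn^{1-2\eta-2\gamma}\}.$$

**Remark 1.** The proof of Corollary 1 in [7] applies a bound for one fixed $\tau$ to all $\tau$ simultaneously. It also uses
$$\Big(\int\widehat Q_j^2(\tau)\,d\tau\int Q_j^2(\tau)\,d\tau\Big)^{1/2}\le\int\widehat Q_j(\tau)\,d\tau\int Q_j(\tau)\,d\tau,$$
whereas the Cauchy–Schwarz inequality gives the opposite direction.

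Uniform closeness of two curves is not by itself enough for this step. Let $f$ be the indicator of a subset of $(0,1)$ of length $\delta^2$, and let $g=\max(f,\delta)$, where $0<\delta<1$. Then $|f-g|\le\delta$, yet $\int f^2/\int f=1$ and $\int g^2/\int g\le2\delta$. Lemma A1 below rules out such narrow peaks.

### 2.2. Extensions

In computations, Chen and Lu replace the integrals by sums over a grid $\{1/d,2/d,\dots,1\}$. Suppose that this replacement is made in both $Q_j$ and $\widehat Q_j$, with $Q_j(1)=\widehat Q_j(1)=0$. Then Corollary 1 and Theorem 2 hold for every $d$, with the same constants.

Indeed, the proof uses only one special property of the averaging measure: for $0\le h\le1$, it gives mass at least $h$ to the points within distance $h$ of any point of its support. On the grid, there are at least $\min(d,\lfloor hd\rfloor+1)\ge hd$ such points.

## 3. Conclusions

Under the assumptions of Chen and Lu, the sure screening property of QCS follows from a binomial tail bound, a triangle inequality and the Lipschitz continuity of the population curve. The argument gives explicit finite-sample bounds and requires no trimming. We have not optimized the numerical constants, and we do not claim that the exponents are optimal.

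## Appendix A. Proof of Main Results

Fix $j$. Write $X$, $Q(\tau)$ and $\widehat Q(\tau)$ for $X_j$, $Q_j(\tau)$ and $\widehat Q_j(\tau)$. Abbreviate the row, column and cell probabilities to $\pi_k$, $\pi_{\cdot b}$ and $\pi_{kb}$. We discard the null event that the sample of $X$ has ties. The norm $\|\cdot\|$ is Euclidean, and products, quotients and square roots of vectors are taken coordinatewise.

**Lemma A1.** *Both $Q(\tau)$ and $\widehat Q(\tau)$ lie in $[0,1]$. Moreover, $Q$ extends to a $2L$-Lipschitz function on $[0,1]$ with $Q(1)=0$.*

**Proof of Lemma A1.** Expanding the square in (1) gives
$$1+Q(\tau)=\sum_{k,b}\frac{\pi_{kb}^2}{\pi_k\pi_{\cdot b}}=\sum_k\frac1{\pi_k}\Big(\frac{\pi_{k0}^2}{\tau}+\frac{\pi_{k1}^2}{1-\tau}\Big).\tag{A1}$$
The middle expression is at most $2$, because $\pi_{kb}\le\pi_k$. The same reasoning applies to the sample table.

Let $F$ be the distribution function of $X$, so that $F(X)$ is uniform, and put $r_k(u)=P(Y=k\mid F(X)=u)$. Then $\pi_{k0}=\int_0^\tau r_k$ and $\pi_{k1}=\int_\tau^1r_k$, so $Q$ is locally Lipschitz on $(0,1)$. With $a_{kb}=\pi_{kb}/\pi_{\cdot b}$, differentiating (A1) gives, for almost every $\tau$,
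$$Q'(\tau)=\sum_k\frac{(a_{k1}-r_k(\tau))^2}{\pi_k}-\sum_k\frac{(a_{k0}-r_k(\tau))^2}{\pi_k}.$$
The squared distance between two probability vectors is at most $2$. Hence both sums lie in $[0,2L]$, and $|Q'|\le2L$. Finally, the right side of (A1) tends to $\sum_k\pi_k=1$ as $\tau\to1$. □

**Lemma A2** (Okamoto [8])**.** *If $n\tilde a$ is binomial with parameters $n$ and $a$, then $P(|\sqrt{\tilde a}-\sqrt a|>t)\le2e^{-nt^2}$ for all $t>0$.*

**Proof of Lemma A2.** We may assume $a>0$. We have $Ee^{\lambda n\tilde a}\le\exp\{na(e^\lambda-1)\}$. Apply Markov's inequality with $\lambda=\log(x/a)$. It bounds $P(\tilde a\ge x)$ for $x>a$, and $P(\tilde a\le x)$ for $0<x<a$, by
$$\exp\{-n(x\log(x/a)-x+a)\}\le\exp\{-n(\sqrt x-\sqrt a)^2\},$$
where we used $\log(x/a)\ge2(1-\sqrt{a/x})$. Take $\sqrt x=\sqrt a\pm t$, noting that the lower tail is empty unless $t<\sqrt a$. □

**Proof of Theorem 1.** We may assume $nt^2\ge1$, since otherwise (3) is trivial. The proof has three steps.

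*Step 1: the frequencies.* Let $y=(\sqrt{\pi_k})_k$ and $\hat y=(\sqrt{\hat\pi_k})_k$, where $\hat\pi_k$ is the sample frequency of class $k$. For each $\tau=m/n$ with $1\le m<n$, choose a column $b$ of probability $s=\min(\tau,1-\tau)$, and consider three versions of it:

- $v=(\pi_{kb})_k$, the population column;
- $\tilde v$, the column of sample frequencies when $X$ is cut at the population quantile;
- $\hat v$, the column of sample frequencies when $X$ is cut at the sample quantile.

The entries of $v$ sum to $s$, and so do those of $\hat v$, because $n\tau$ is an integer. Let $\tilde s$ be the sum of the entries of $\tilde v$.

The quantities $\hat\pi_k$, $\tilde v_k$ and $\tilde s$ are binomial proportions. Over all $m$, there are $K+(n-1)(K+1)\le2nK$ of them. By Lemma A2, with probability at least $1-4nKe^{-nt^2}$,
$$|\hat y_k-y_k|\le t,\qquad|\sqrt{\tilde v_k}-\sqrt{v_k}|\le t,\qquad|\sqrt{\tilde s}-\sqrt s|\le t\qquad\text{for all }k\text{ and }m.\tag{A2}$$
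We work on this event and claim that
$$\|\hat v-v\|\le6t\sqrt s.\tag{A3}$$
If $t\ge\sqrt s$, this follows from $\|\hat v-v\|\le2s$. Suppose that $t<\sqrt s$, so that $\sqrt{\tilde s}+\sqrt s\le3\sqrt s$. The sets of observations counted by $\hat v$ and $\tilde v$ are nested, so the entries of $\hat v-\tilde v$ have a common sign. Therefore
$$\|\hat v-\tilde v\|\le|s-\tilde s|\le t(\sqrt{\tilde s}+\sqrt s),\qquad \|\tilde v-v\|\le t\|\sqrt{\tilde v}+\sqrt v\|\le t(\sqrt{\tilde s}+\sqrt s).$$
Adding these bounds proves (A3).

*Step 2: the triangle inequality.* The two residuals in each row of (1) are opposite, and $1/s+1/(1-s)=1/(s(1-s))$. Hence, at $\tau=m/n$,
$$\sqrt{s(1-s)Q(\tau)}=\Big\|\frac vy-sy\Big\|,\qquad\sqrt{s(1-s)\widehat Q(\tau)}=\Big\|\frac{\hat v}{\hat y}-s\hat y\Big\|.$$
The second vector minus the first equals
$$\frac{\hat v-v}{y}+\frac{\hat v}{\hat y}\cdot\frac{y-\hat y}{y}+s(y-\hat y).$$
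This also holds in a coordinate with $\hat y_k=0$, since then $\hat v_k=0$.

Now $1/y_k\le\sqrt L$, and $\|\hat v/\hat y\|^2\le s$ because $\hat v_k\le\hat y_k^2$. By (A2) and (A3), the three terms have norms at most $6t\sqrt{Ls}$, $t\sqrt{Ls}$ and $st\sqrt K\le t\sqrt{Ls}$, respectively. Dividing by $\sqrt{s(1-s)}\ge\sqrt{s/2}$ gives
$$\Big|\sqrt{\widehat Q(m/n)}-\sqrt{Q(m/n)}\Big|\le8t\sqrt{2L}.\tag{A4}$$
This also holds for $m=n$, because $\widehat Q(1)=Q(1)=0$.

*Step 3: all quantile levels.* For $\tau\in(0,1)$, put $m=\lceil n\tau\rceil$. Then $\widehat Q(\tau)=\widehat Q(m/n)$, and Lemma A1 gives
$$\Big|\sqrt{Q(\tau)}-\sqrt{Q(m/n)}\Big|\le\sqrt{2L/n}\le t\sqrt{2L}.$$
Together with (A4) and $9\sqrt2<13$, this proves (3).

To obtain (4), note that $|\widehat Q(\tau)-Q(\tau)|\le2|\widehat Q(\tau)^{1/2}-Q(\tau)^{1/2}|$ by Lemma A1, and take $t=cn^{-\eta}/(27\sqrt L)$ in (3). It remains to absorb the factor $4n$. For any $a>0$ and any real $\kappa$, there is $C>0$ such that
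$$\min\{1,\,4nKe^{-an^\kappa}\}\le Ke^{-Cn^\kappa}\qquad\text{for all }n\ge1,\ K\ge2.\tag{A5}$$
Indeed, any $C\le a/2$ works when $4n\le e^{an^\kappa/2}$. Over the remaining $n$, the quantity $n^\kappa$ is bounded, so a small $C$ makes the right side at least $1$. Under (C1), applying (A5) with $\kappa=1-2\eta-\gamma$ gives (4). □

**Proof of Corollary 1.** Let $\langle\cdot\rangle$ denote the average over $J=[\alpha,1-\alpha]$. Put $f=Q(\cdot)$, $g=\widehat Q(\cdot)$ and $R(f)=\langle f^2\rangle/\langle f\rangle$, so that $Q_j=R(f)$ and $\widehat Q_j=R(g)$. Set
$$\delta=\sup_{0<\tau<1}|\sqrt g-\sqrt f|\le1,\qquad M=\max_Jf,\qquad N=\max\{\langle f\rangle,\langle g\rangle\}^{1/2}.$$
We prove the deterministic bound
$$|R(g)-R(f)|\le30\sqrt L\,\delta.\tag{A6}$$
If $N=0$, both ratios vanish, so assume $N>0$.

By Lemma A1, $f\ge M/2$ within distance $h=M/(4L)$ of a maximizer. These points occupy at least a fraction $h$ of $J$. Thus $\langle f\rangle\ge M^2/(8L)$, and so
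$$M\le\sqrt{8L}\,N.\tag{A7}$$

Since $\langle f^2\rangle=R(f)\langle f\rangle$, and likewise for $g$,
$$(R(g)-R(f))\langle g\rangle=\big\langle(g-f)(g+f-R(f))\big\rangle.$$
The same identity holds with $f$ and $g$ exchanged, and we use the version whose left side contains $N^2$. On $J$, each of $f$, $g$, $R(f)$ and $R(g)$ lies in $[0,2M+2\delta^2]$. Hence
$$|R(g)-R(f)|\le(4M+4\delta^2)\,\frac{\langle|g-f|\rangle}{N^2}.$$
For the term $4M$, use $\langle|g-f|\rangle\le\delta\langle\sqrt g+\sqrt f\rangle\le2\delta N$. For the term $4\delta^2$, use $\langle|g-f|\rangle\le2N^2$. With (A7) and $L\ge2$, we obtain
$$|R(g)-R(f)|\le\frac{8M\delta}{N}+8\delta^2\le(8\sqrt{8L}+8)\delta\le30\sqrt L\,\delta,$$
which is (A6).

Now take $t=\varepsilon/(400L)$ in (3). Outside an event of probability at most $4nKe^{-nt^2}$, (A6) gives $|\widehat Q_j-Q_j|\le390Lt<\varepsilon$. This proves (5). For (6), put $\varepsilon=cn^{-\eta}$, use (C1) and (A5) with $\kappa=1-2\eta-2\gamma$, and sum over $j\in S$. □

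**Proof of Theorem 2.** There is nothing to prove if $\mathcal A$ is empty. If $j\in\mathcal A\setminus\widehat{\mathcal A}$, then $Q_j\ge2cn^{-\eta}$ and $\widehat Q_j<cn^{-\eta}$, so $|\widehat Q_j-Q_j|>cn^{-\eta}$. Apply (6) with $S=\mathcal A$. □
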